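# The Michel–Penot Fritz John Rule for Equilibrium Constraints over Convex Sets Holds up to Monotonicity Defect Two and Can Fail at Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional programs with locally Lipschitz data and an equilibrium constraint $0\in H(z)+T(G(z))$. The operator $T$ is maximal monotone, for instance the normal cone map of any closed convex set. To each feasible point we attach an integer, its monotonicity defect. It vanishes for a monotone parametric variational inequality when no further equation involves the lower-level variable. If the defect at a local minimizer is at most two, a Fritz John M-stationary condition holds with no qualification condition, in terms of the Michel–Penot subdifferential and Treiman's linear normal cone. The bound is sharp, even for variational inequalities over compact semialgebraic convex sets. With defect three the rule can fail for affine data. For everywhere differentiable Lipschitz data it can fail even with the larger Mordukhovich normal cone.

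*Keywords:* Equilibrium constraints, M-stationarity, Michel–Penot subdifferential, linear normal cone, metric regularity

*2020 Mathematics Subject Classification:* 90C33, 90C46, 49J52, 49J53

## 1. Introduction

Consider the mathematical program with equilibrium constraints (MPEC)

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad 0\in H(z)+T(G(z)).\tag{1}$$

The maps $f,g,h,G,H$ are locally Lipschitz on a Euclidean space, with values in $\mathbb R,\mathbb R^m,\mathbb R^p,\mathbb R^l,\mathbb R^l$, and $T$ is maximal monotone on $\mathbb R^l$. When $T$ is the normal cone map $N_K$ of a closed convex set $K$, the last constraint is a variational inequality. In all cases it says that $(G(z),H(z))$ lies in

$$\mathcal C:=\{(a,b):-b\in T(a)\}.$$

A Fritz John rule for (1) always holds in terms of Mordukhovich subdifferentials and normals [15]. These objects can be large even at points of differentiability, so one wants a rule with the Michel–Penot subdifferential [13] and with Treiman's linear subdifferential and normal cone [21]. For functional constraints and convex set constraints, such rules go back to Halkin [9] and Ioffe [10]; see also [23]. However, $\mathcal C$ is not convex.

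Treiman [22] treated nonconvex sets under a pseudo-Lipschitz condition. Movahedian and Nobakhtian [16] weakened it to the distance intersection property (DIP), a local error bound for the intersection of the constraint sets. They deduced a Fritz John M-stationary condition for Lipschitz complementarity constraints under (DIP). For smooth data, Gfrerer [6] and Gfrerer and Ye [7] sharpened M-stationarity by using normals to the tangent cone, under Guignard and subregularity assumptions.

For a general closed set some assumption is needed. This is shown by an example of Treiman (see [16, Example 4.3]) and by the work of Bressan [3] and Sussmann [20]. The sets in these examples are not graphs of normal cone maps, which leaves open whether equilibrium constraints need such an assumption.

We answer this question for the class of all closed convex sets, in terms of the *monotonicity defect* of Definition 5.1. For $0\in F(x,y)+N_K(y)$ with differentiable $F$, the defect is at most the number of negative eigenvalues of the symmetric part of $\nabla_yF$, plus the number of further equations involving $y$.

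If the defect is at most two, the Fritz John rule holds with no qualification condition, with the Michel–Penot subdifferential and the linear normal cone (Theorem 5.2). No smoothness or reducibility of $K$ is needed, and the number of constraints is unrestricted. If the defect is three, the rule can fail over a compact semialgebraic convex set (Theorem 5.5). In particular, Fritz John M-stationarity with classical derivatives is not a necessary condition for variational inequality constraints with differentiable Lipschitz data.

The main difficulty is that a counterexample over a convex set has to be built from a gradient. Metrically regular gradient maps that are not locally injective are known [11, 12], but their zeros have nonzero degree and survive perturbation. We construct a $C^{1,1}$ function with a metrically regular partial gradient whose only zero can be removed by arbitrarily small uniform perturbations (Theorem 4.1). The dimension is very large. The resulting convex sets are special, and we make no negative claim about polyhedra or about sets given by finitely many $C^2$ inequalities.

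Section 2 collects the tools. Section 3 proves a solvability theorem, and Section 4 contains the construction. Both are applied to (1) in Section 5.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean and Frobenius norms. The Mordukhovich subdifferential $\partial_M$ and normal cone $N_M$ consist of the limits of proximal subgradients and proximal normals at nearby points. For a Lipschitz function, $\partial_C=\operatorname{co}\partial_M$ is the Clarke subdifferential [4].

**Definition 2.1 ([13, 21]).** Let $f$ be Lipschitz near $\bar z$, and let $\bar c$ belong to a closed set $C$.

(a) The Michel–Penot subdifferential $\partial_\diamond f(\bar z)$ consists of the vectors $v$ such that, for all $d$,
$$\langle v,d\rangle\le f^\diamond(\bar z;d):=\sup_e\limsup_{t\downarrow0}\frac{f(\bar z+te+td)-f(\bar z+te)}t.$$

(b) The linear subdifferential $\partial_lf(\bar z)$ is the closure of the set of limits of sequences $v_k$ of the following kind. Either every $v_k$ is a proximal subgradient at $\bar z$, or there are $\mu,\delta>0$ and $z_k\to\bar z$, $z_k\ne\bar z$, with
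$$f(z_k+d)\ge f(z_k)+\langle v_k,d\rangle-\frac{\mu|d|^2}{|z_k-\bar z|}\qquad\text{for }|d|<\delta|z_k-\bar z|.$$

(c) The linear normal cone $N_l(C;\bar c)$ is defined in the same way. Either every $v_k$ is a proximal normal at $\bar c$, or there are $\mu>0$ and $c_k\to\bar c$, $c_k\neq\bar c$, such that the closed ball with center $c_k+\mu|c_k-\bar c|v_k$ and radius $\mu|c_k-\bar c||v_k|$ meets $C$ exactly at $c_k$.

One has $\partial_lf\subseteq\partial_Mf\cap\partial_\diamond f$ and $N_l\subseteq N_M$. The Michel–Penot subdifferential satisfies the sum inclusion, commutes with real scalars, and reduces to the gradient at points of differentiability. We use the sum and maximum rules for $\partial_M$, and the following standard facts [15, 18].

**Theorem 2.2.** *Let a function $\Theta$ and a map $\Phi$ be Lipschitz near $x$.*

*(a) If $x$ is a local minimizer of $\Theta$ on $\{\Phi=0\}$, then $0\in\lambda_0\partial_M\Theta(x)+\partial_M\langle\lambda,\Phi\rangle(x)$ for some $(\lambda_0,\lambda)\ne0$ with $\lambda_0\ge0$.*

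*(b) If $0\notin\partial_M\langle\lambda,\Phi\rangle(x)$ for all $\lambda\ne0$, then $\Phi$ is metrically regular at $x$. That is, for some $\kappa$ and all $(x',y)$ near $(x,\Phi(x))$, one has $\operatorname{dist}(x',\Phi^{-1}(y))\le\kappa|y-\Phi(x')|$.*

Given $t_k\downarrow0$, the *rescalings* of $f$ at $\bar z$ and of $C$ at $\bar c$ are
$$f_k(z)=\frac{f(\bar z+t_kz)-f(\bar z)}{t_k},\qquad C_k=\frac{C-\bar c}{t_k}.$$
Limits of functions are locally uniform, and limits of sets are in the Painlevé–Kuratowski sense.

**Lemma 2.3.** *(a) If $f_k\to f_\infty$, then $\partial_Mf_\infty(z)\subseteq\partial_lf(\bar z)$ and $\partial_Cf_\infty(z)\subseteq\partial_\diamond f(\bar z)$ for every $z$.*

*(b) If $C_k\to C_\infty$, then $N_M(C_\infty;c)\subseteq N_l(C;\bar c)$ for every $c\in C_\infty$.*

*(c) If $(C-\bar c)/t\to C_\infty$ as $t\downarrow0$, then $N_l(C;\bar c)=N_M(C_\infty;0)$.*

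**Proof.** (a) Let $v$ be a proximal subgradient of $f_\infty$ at $z$. For suitable $\mu,\delta>0$, the point $z$ is the only minimizer of $f_\infty-\langle v,\cdot\rangle+\mu|\cdot-z|^2$ on the closed ball of radius $2\delta$ about $z$. With $f_k$ in place of $f_\infty$, the minimizers $z_k$ tend to $z$. Put $v_k=v-2\mu(z_k-z)$. For large $k$,
$$f_k(z_k+d)\ge f_k(z_k)+\langle v_k,d\rangle-\mu|d|^2\qquad(|d|\le\delta).$$
As $(z_k)$ is bounded, a subsequence satisfies Definition 2.1(b) at the points $\bar z+t_kz_k$. Since $\partial_lf(\bar z)$ is closed, the first inclusion follows. The second follows from $f_\infty(z+d)-f_\infty(z)\le f^\diamond(\bar z;d)$, which holds for all $z,d$.

(b) Let $v$ be a proximal normal to $C_\infty$ at $c$. For some $\mu>0$, $c$ is the only nearest point of $C_\infty$ to $c+\mu v$. Nearest points $c_k\in C_k$ to $c+\mu v$ tend to $c$, so $v_k=v+(c-c_k)/\mu\to v$. For $0<\mu'<\mu$, $c_k$ is the only nearest point of $C_k$ to $c_k+\mu'v_k$. If $c_k=0$ infinitely often, the first alternative of Definition 2.1(c) applies. Otherwise take $\mu'=\mu|c_k|/(1+\sup_j|c_j|)$ and scale back. So $v\in N_l(C;\bar c)$, and closedness gives the inclusion.

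(c) Let $v_k\to v$ be as in Definition 2.1(c). In the first alternative, $v$ is polar to the cone $C_\infty$. In the second, divide the balls and $C$, translated by $-\bar c$, by $|c_k-\bar c|$. In the limit, $v$ is a proximal normal to $C_\infty$ at a unit vector. In both cases $v\in N_M(C_\infty;0)$. The reverse inclusion is (b). □

By Minty's theorem [18, Chapter 12], $(a,b)\mapsto a-b$ is a bijection of $\mathcal C$ onto $\mathbb R^l$. Its inverse has the form
$$c(\zeta)=\tfrac12\big(Q(\zeta)+\zeta,\;Q(\zeta)-\zeta\big),\qquad Q\text{ nonexpansive}.\tag{2}$$

**Lemma 2.4.** *Let $c$ have the form (2), and let $\lambda=(\lambda^G,\lambda^H)\in\mathbb R^{2l}$.*

*(a) If $0\in\partial_M\langle\lambda,c\rangle(\zeta)$, then $-\lambda\in N_M(c(\mathbb R^l);c(\zeta))$.*

*(b) If $\langle\lambda^G,\lambda^H\rangle\le0$ and $0\in\partial_C\langle\lambda,c\rangle(\zeta)$, then $0\in\partial_M\langle\lambda,c\rangle(\zeta)$.*

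**Proof.** (a) If $e$ is a proximal subgradient of $\langle\lambda,c\rangle$ at $\zeta'$, then $(e,-e)-\lambda$ is a proximal normal at $c(\zeta')$. Pass to the limit.

(b) The set $\partial_M\langle\lambda,c\rangle(\zeta)$ lies in the closed ball with center $\frac12(\lambda^G-\lambda^H)$ and radius $\frac12|\lambda^G+\lambda^H|$. The radius does not exceed the norm of the center. So the origin, which belongs to the ball, is an extreme point of it. Being a convex combination of points of $\partial_M\langle\lambda,c\rangle(\zeta)$, it is one of them. □

## 3. Solvability under perturbations

The next proof combines a degree argument in the tradition of [9, 10] with the lifting of paths through linearly open maps, as used in [2].

**Theorem 3.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^m$ be Lipschitz, with $\Phi(x^*)=0$. Suppose that*

*(i) $0\notin\partial_M\langle\lambda,\Phi\rangle(x^*)$ for all $\lambda\ne0$;*

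*(ii) $0\notin\partial_C\langle\lambda,\Phi\rangle(x^*)$ for all $\lambda\neq0$ in a subspace $Y$ of codimension at most two.*

*Then for every $\varepsilon>0$, each continuous map that is uniformly close enough to $\Phi$ on $\{|x-x^*|\le\varepsilon\}$ has a zero in this ball.*

**Proof.** Let $x^*=0$, and let $L$ be a Lipschitz constant of $\Phi$. We may append new variables, together with components of $\Phi$ equal to them, and we may shrink $Y$. So assume that $Y\ne\{0\}$ has codimension exactly two. Write $\Phi=(\Phi_1,\Phi_2)$ with values in $Y\times\mathbb C$.

*Step 1: a correction map.* For each unit $q\in Y$, separate $0$ from $\partial_C\langle q,\Phi_1\rangle(0)$. Upper semicontinuity and a partition of unity on the unit sphere give $c>0$, $0<r\le\varepsilon/2$ and a continuous $v(q)$, $|v(q)|\le1$, such that $\langle\xi,v(q)\rangle\ge c$ whenever $\xi\in\partial_C\langle q,\Phi_1\rangle(x)$ and $|x|\le2r$. Put $d(q)=|q|v(q/|q|)$ and $d(0)=0$. By the mean value theorem,
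$$\langle q,\Phi_1(x+d(q))-\Phi_1(x)\rangle\ge c|q|^2\qquad(|x|,|q|\le r).\tag{3}$$

*Step 2: a loop.* By Theorem 2.2(b), $\Phi$ is metrically regular at $0$, with some constant $\kappa$. Hence a short rectifiable path starting at $\Phi(x)$, with $x$ near $0$, lifts to a path starting at $x$ that is at most $\kappa$ times as long. To see this, lift the points of a fine subdivision one after another and apply the Arzelà–Ascoli theorem.

Fix a small $\rho>0$ with $9\kappa\rho<\min\{r,cr/L\}$, and let $j$ be a large integer. In $\{0\}\times\mathbb C$, take the segment from $0$ to $\rho/j$, followed by $j$ turns around the circle of radius $\rho/j$. Lift this path from $0$, and let $\xi_i$ be the point reached after $i$ turns, $0\le i\le j$. From each $\xi_i$, lift the segment $[\rho/j,\rho]$ and call the endpoint $\eta_i$. All these lifts lie in the ball of radius $9\kappa\rho$.

Choose $i<i'$ to minimize $\omega=|\eta_i-\eta_{i'}|$. Then $\omega\to0$ as $j\to\infty$. Follow the lifts from $\eta_i$ to $\xi_i$, then to $\xi_{i'}$ and $\eta_{i'}$, and return to $\eta_i$ along a straight segment. This gives a loop $\gamma$. Off the closing segment, $\Phi_1=0$ and $\Phi_2\ne0$ along $\gamma$. On the segment, $|\Phi-(0,\rho)|\le L\omega$. Take $j$ so large that $L\omega(1+L/c)<\rho$. Then $\Phi_2\circ\gamma$ has winding number $i'-i\ne0$.

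*Step 3: the degree.* Extend $\gamma$ continuously to the unit disc $\mathbb D$, with $|\gamma|\le9\kappa\rho$. For $q\in Y$ with $|q|\le r$, $\sigma\in\mathbb D$ and $\tau\in[0,1]$, put
$$\Xi_\tau(q,\sigma)=\big(\tau\Phi_1(\gamma(\sigma)+d(q))+(1-\tau)cq,\ \ \Phi_2(\gamma(\sigma)+\tau d(q))\big).$$
If the first component vanishes, (3) gives $c|q|\le|\Phi_1(\gamma(\sigma))|$, so $|q|<r$. Suppose also that $\sigma\in\partial\mathbb D$. Then $q=0$ off the closing segment, and $|q|\le L\omega/c$ on it. In both cases the second component is nonzero.

Thus $\Xi_\tau$ has no zero on the boundary, and $\deg\Xi_1=\deg\Xi_0=i'-i\ne0$. Since $\Xi_1(q,\sigma)=\Phi(\gamma(\sigma)+d(q))$, the degree remains nonzero when $\Phi$ is replaced by a uniformly close continuous map. □

## 4. An example with a partial gradient

The notation of this section is independent of (1). We write $x=(u,w)\in\mathbb R^n\times\mathbb R^3=\mathbb R^d$ and identify $\alpha\in\mathbb R^3$ with $(0,\alpha)$. We put $\varphi_\alpha=\langle\alpha,\nabla_w\varphi\rangle$. Homogeneity always means positive homogeneity.

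**Theorem 4.1.** *For some $n$ there are semialgebraic functions $\varphi,r:\mathbb R^d\to\mathbb R$, where $\varphi$ is homogeneous of degree two with Lipschitz gradient and $r$ is $C^2$ with compact support, such that:*

*(a) $\nabla_w\varphi(x)\ne0$ for all $x\ne0$;*

*(b) $0\notin\partial_M\varphi_\alpha(0)$ for all $\alpha\ne0$;*

*(c) $\nabla_w(\varphi+r)$ has no zero.*

Let $\mathcal F$ be the set of $C^1$ functions that are homogeneous of degree two and satisfy (a). It is open for the $C^1$ norm on the unit sphere.

Suppose $\varphi\in\mathcal F$ is smooth off the origin. A pair of unit vectors $(x,\alpha)$ is *critical* if $\nabla\varphi_\alpha(x)=\nabla^2\varphi(x)\alpha=0$. We call $\varphi$ *admissible* if $\nabla^2\varphi_\alpha(x)$ has at least six positive eigenvalues at every critical pair. Note that $(x,-\alpha)$ is critical whenever $(x,\alpha)$ is.

We first construct an admissible function, and then remove its critical pairs by a nonsmooth perturbation. Several ingredients are borrowed. The link between a large Hessian index and openness is familiar from control theory [1], and maps without definite singularities are studied in [19]. The fast oscillations come from convex integration [8], and the quadratic map $\pi$ below from [5, 17]. The next lemma is a discrete form of the fact that long geodesics on a sphere have large index [14].

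**Lemma 4.2.** *Let $M=21600$, and let $p,y\in\mathbb R^3$ be unit vectors. For $S=(S_1,\dots,S_M)\in(\mathbb R^{3\times3})^M$ put*
$$F(S)=\langle p,(I+S_M)\cdots(I+S_1)y\rangle.$$
*Suppose that $\frac14\le|S|\le\frac12$, $F(S)=0$ and $\nabla F(S)=\mu S$ with $\mu>0$. Then $\nabla^2F(S)-\mu I$ is positive definite on a six-dimensional subspace orthogonal to $S$.*

**Proof.** Put $y_0=y$, $y_j=(I+S_j)y_{j-1}$, $p_M=p$ and $p_{j-1}=(I+S_j)^Tp_j$. Then
$$\langle p_j,y_j\rangle=F(S)=0,\qquad \mu S_j=p_jy_{j-1}^T.$$
Thus $y_j-y_{j-1}$ is parallel to $p_j$, and $p_j-p_{j-1}$ is parallel to $y_{j-1}$. By Pythagoras,
$$|y_j|^2=(1-|S_j|^2)|y_{j-1}|^2,\qquad|p_{j-1}|^2=(1-|S_j|^2)|p_j|^2.$$
So all $|y_j|^2$ and $|p_j|^2$ lie in $[\frac34,1]$, and $\mu=|\nabla F(S)|/|S|\le4\sqrt M<600$.

By induction, all $y_j$ and $p_j$ lie in the plane spanned by $y_0,p_0$. Let $\nu$ be a unit normal to this plane, so that $S_j\nu=0$. Consider
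$$\Delta_j=a_j\frac{\nu y_{j-1}^T}{|y_{j-1}|^2}+b_j\frac{p_j\nu^T}{|p_j|^2}.$$
Then $\Delta\perp S$, $\Delta_jy_{j-1}=a_j\nu$ and $\Delta_j^Tp_j=b_j\nu$. Therefore
$$\nabla^2F(S)(\Delta,\Delta)=2\sum_{i<j}a_ib_j,\qquad|\Delta|^2\le\tfrac43\sum_j(a_j^2+b_j^2).$$
Split the indices into six consecutive blocks, each made of three runs of length $L=1200$. On the three runs of the $k$th block, let $(a_j,b_j)$ equal $(\gamma_k,0)$, $(0,\gamma_k)$ and $(-\gamma_k,0)$. For nonzero $\gamma\in\mathbb R^6$ we obtain
$$\nabla^2F(S)(\Delta,\Delta)-\mu|\Delta|^2\ge(2L^2-4\mu L)|\gamma|^2>0.\qquad\square$$

**Proposition 4.3.** *For some $n$ there is an admissible function that is joined, by a smooth path in $\mathcal F$, to a function $\varphi^0$ with $\partial\varphi^0/\partial w_1\ge0$.*

**Proof.** *Step 1: an oscillating profile.* Let $\mathbb E=(\mathbb C^{3\times3})^M$, a real Euclidean space of dimension $D=18M$. For $\zeta\in\mathbb R^3$, let $e^{i\zeta}\in\mathbb C^3$ be the componentwise exponential. The formula $R_\zeta t=(t_j\operatorname{diag}e^{i\zeta})_j$ defines an orthogonal action of $\mathbb R^3$ on $\mathbb E$. For a real $3\times3$ matrix $B$ and $t\in\mathbb E$, define
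$$v_0=0,\qquad v_j=v_{j-1}+\operatorname{Im}\big(t_je^{iBv_{j-1}}\big),\qquad\tilde t_j=t_j\operatorname{diag}e^{iBv_{j-1}}.$$
Since $v_{j-1}$ involves only $t_1,\dots,t_{j-1}$, the map $t\mapsto\tilde t$ is a norm-preserving diffeomorphism of $\mathbb E$, depending smoothly on $B$.

Let $Z_j$ be the derivative of $\zeta\mapsto v_j(B,R_\zeta t)$ at $\zeta=0$. Then $Z_j=Z_{j-1}+(\operatorname{Re}\tilde t_j)(I+BZ_{j-1})$. Writing $v=v_M$ and $Z=Z_M$, we get
$$I+Z(B,t)B=\big(I+(\operatorname{Re}\tilde t_M)B\big)\cdots\big(I+(\operatorname{Re}\tilde t_1)B\big).\tag{4}$$
Both $v$ and $Z$ vanish at $t=0$.

*Step 2: a quadratic map.* Let $n=2^D$. Choose symmetric, traceless, pairwise anticommuting $n\times n$ matrices $P_1,\dots,P_D$ with $P_i^2=I$. For example, let $P_i$ be the tensor product of $i-1$ factors $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, one factor $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $D-i$ identity matrices. Identify $\mathbb E$ with $\mathbb R^D$, and put
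$$\pi(u)=(\langle P_iu,u\rangle)_i,\qquad P_\ell=\sum_i\ell_iP_i.$$
For $\ell\ne0$, the eigenvalues of $P_\ell$ are $\pm|\ell|$, each of multiplicity $n/2$. Since $\langle\pi(u),\ell\rangle=\langle P_\ell u,u\rangle$, we have
$$|\pi(u)|\le|u|^2,\qquad P_\ell u=\pm|\ell|u\ \Longrightarrow\ \pi(u)=\pm|u|^2\ell/|\ell|.\tag{5}$$

*Step 3: the function.* Put $q=|u|^2$ and $s=q/|x|^2$. Fix a smooth, positive, convex, nondecreasing function $\chi$ on $[0,1]$ with $\chi(s)=s$ for $s\ge\frac12$. Define
$$\sigma=|x|\sqrt{\chi(s)},\qquad\rho=|x|\sqrt{\chi(1-s)},\qquad\varphi^0=w_1\rho,\qquad g=\nabla_w\varphi^0.$$
The vector $\nabla_w\rho$ is a nonnegative multiple of $w$, so $g_1\ge\rho>0$ for $x\neq0$. For $s\le\frac12$ we have $\varphi^0=w_1|w|$. Next put
$$B=\sigma D_w\Big(\frac w\sigma\Big)=I-\Big(1-\frac{s\chi'(s)}{\chi(s)}\Big)\frac{ww^T}{|x|^2}.$$
As $0\le s\chi'\le\chi$, the eigenvalues of $B$ lie in $[s,1]$. Moreover $B=I$ for $s\ge\frac12$, and $\ker B=\mathbb Rw$ when $u=0$.

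Let $k$ be a large number, to be fixed in Step 5. Take a smooth function $\tau$ on $[0,1]$ with
$$\tau(s)=\tfrac s2e^{k(s-1/2)}\quad(s\le\tfrac12),\qquad\tfrac14\le\tau(s)\le\tfrac12\quad(s\ge\tfrac12).$$
The function $m=\tau(s)/(s|x|^2)$ is smooth and positive off the origin. For $\varepsilon>0$ define
$$\hat t(x)=R_{w/(\varepsilon\sigma)}\big(m\,\pi(u)\big),\qquad\varphi=\varphi^0+\varepsilon\sigma\langle g,v(B,\hat t)\rangle.$$
Then $|\hat t|\le\tau(s)$. The function $\varphi$ is homogeneous of degree two and smooth off the origin. Differentiation gives $\varphi_\alpha(x)=\Lambda_\varepsilon(x,\hat t(x))$, where
$$\Lambda_\varepsilon=\Lambda+\varepsilon\langle\alpha,E\rangle,\qquad\Lambda(x,t)=\langle g,(I+Z(B,t)B)\alpha\rangle,$$
$$E(x,t)=\nabla_w\big[\sigma\langle g,v(B,t)\rangle\big]+\sigma\langle g,D_tv(B,t)t\rangle\nabla_w\log m.$$
In the last line $t$ is held fixed. The functions $\Lambda$ and $E$ are smooth in $(q,w,t)$ and independent of $\varepsilon$, and $E(x,0)=0$. In addition, $\Lambda$ is independent of $k$.

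For $|t|\le\frac12$, the matrix (4) is invertible. By compactness, $\varphi\in\mathcal F$ for small $\varepsilon$. The same formulas hold with $\theta\hat t$ in place of $\hat t$, for $0\le\theta\le1$. This gives the path from $\varphi^0$ to $\varphi$.

It remains to prove admissibility. Below, $|x|=|\alpha|=1$, and $\nabla'$ is the gradient in $(q,w)$. There are $c_1,c_2>0$, independent of $k$ and $\varepsilon$, such that for $|t|\le\frac12$,
$$|\nabla_t\Lambda|\ge c_1|B\alpha|,\qquad|\nabla'(\Lambda-\langle g,\alpha\rangle)|\le c_2|t|.\tag{6}$$
For the first bound, differentiate (4) with respect to $\operatorname{Re}\tilde t_1$. The second holds because $Z(B,0)=0$.

*Step 4: critical pairs with $u\ne0$.* We can write $\varphi_\alpha=\Gamma(q,\pi(u),w)$, where
$$\Gamma(q,p,w)=\Lambda_\varepsilon\big(x,R_{w/(\varepsilon\sigma)}(mp)\big).$$
With $\ell=\nabla_p\Gamma$, this gives $\nabla_u\varphi_\alpha=2(P_\ell+\partial_q\Gamma\,I)u$.

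At a critical pair with $u\ne0$, either $\ell=0$ or $u$ is an eigenvector of $P_\ell$. By (5), there is a real $\mu$ such that
$$\nabla_t\Lambda_\varepsilon(x,\hat t)=\mu\hat t,\qquad\text{and }|\hat t|=\tau(s)\text{ if }\mu\ne0.\tag{7}$$
If $\mu\ne0$, the nonnegative function $\tau^2-|\hat t|^2$ vanishes at $x$, and so does its gradient. In either case the equation $\nabla\varphi_\alpha=0$ becomes
$$\nabla'\Lambda_\varepsilon(x,\hat t)=\pm|\nabla_t\Lambda_\varepsilon|\,\tau'(s)\,\nabla's.\tag{8}$$

*Step 5: the region $0<s<\frac12$.* Here $g$ is independent of $q$. Also $\partial_qs\ge\frac12$, $|\nabla_ws|\le1$ and $\tau'\ge\max\{k\tau,\frac12e^{-k/2}\}$. At a critical pair, the $q$-component of (8) and (6) give
$$|\nabla_t\Lambda_\varepsilon|\,\tau'\le2c_2\tau+O(\varepsilon),$$
where the constant in $O(\varepsilon)$ may depend on $k$. Using (6) again, the $w$-component of (8), and $\tau\le s/2$, we get
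$$c_1|B\alpha|\le\frac{2c_2}k+O(\varepsilon),\qquad|\nabla_w\langle g,\alpha\rangle|\le\tfrac32c_2s+O(\varepsilon).$$

Suppose that, for every $k$, such critical pairs existed for arbitrarily small $\varepsilon$. A limit pair would satisfy $B\alpha=0$, hence $u=0$ and $\alpha=\pm w$. It would then satisfy $\nabla_w\langle g,\alpha\rangle=0$ as well. But Euler's identity gives
$$\nabla_w\langle g,\alpha\rangle=\pm\nabla_w^2\varphi^0\,w=\pm g\ne0\qquad(u=0,\ \alpha=\pm w).\tag{9}$$
So we can fix $k$ such that this region contains no critical pair for small $\varepsilon$.

*Step 6: the region $u=0$.* Here $\varphi_\alpha=\langle g,\alpha\rangle$, so critical pairs satisfy $\nabla_w\langle g,\alpha\rangle=0$. By (9) and compactness, $|B\alpha|$ has a positive lower bound on them that is independent of $\varepsilon$. By (6), $\ell\ne0$ for small $\varepsilon$. Since $\Gamma(q,0,w)=\langle g,\alpha\rangle$ is constant in $q$ near $0$, we get $\nabla_u^2\varphi_\alpha=2P_\ell$. This matrix has $n/2$ positive eigenvalues.

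*Step 7: the region $s\ge\frac12$.* Here $B=I$. By (6), for small $\varepsilon$ the number $\mu$ in (7) is bounded away from zero. Replacing $\alpha$ by $-\alpha$ if necessary, assume $\mu>0$. We must then find six eigenvalues of each sign.

By Euler's identity, $\varphi_\alpha(x)=0$. So $\hat t$ is a critical point, with value zero, of $\Lambda_\varepsilon(x,\cdot)$ on the sphere $|t|=\tau\in[\frac14,\frac12]$. We claim that, for small $\varepsilon$, its Hessian on this sphere has at least six positive eigenvalues. Otherwise, letting $\varepsilon\to0$, we would obtain such a critical point of $\Lambda$ with $\mu>0$ and fewer than six positive eigenvalues. In the norm-preserving coordinates $\tilde t$, formula (4) reads $\Lambda=|g|F(\operatorname{Re}\tilde t)$, with $p=g/|g|$ and $y=\alpha$. Criticality forces $\operatorname{Im}\tilde t=0$, and Lemma 4.2 gives a contradiction.

Put $\eta_0=\pi(u)/|u|^2$. This is a unit vector, and $P_{\eta_0}u=u$. For unit $\eta$ near $\eta_0$, let $u(\eta)$ be the positive multiple of $(I+P_\eta)u$ with norm $|u|$. Then $u(\eta_0)=u$ and $P_\eta u(\eta)=u(\eta)$. By (5),
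$$\varphi_\alpha(u(\eta),w)=\Lambda_\varepsilon\big(x,\tau R_{w/(\varepsilon\sigma)}\eta\big).$$
Since $x$ is a critical point of $\varphi_\alpha$, the claim shows that $\nabla^2\varphi_\alpha(x)$ has at least six positive eigenvalues.

Finally, the vectors $e$ with $P_{\eta_0}e=-e$ and $e\perp P_iu$ for all $i$ form a space of dimension at least $n/2-D\ge6$. They are orthogonal to $u$. For such an $e$ with $|e|=|u|$,
$$\pi(u\cos\theta+e\sin\theta)=\pi(u)\cos2\theta.$$
Along this curve $\varphi_\alpha=\Lambda_\varepsilon(x,\hat t\cos2\theta)$, whose second derivative at $\theta=0$ is $-4\mu\tau^2<0$. This gives six negative eigenvalues. □

**Proposition 4.4.** *Every admissible function is a limit, in the $C^1$ norm on the unit sphere, of semialgebraic functions in $\mathcal F$ that have Lipschitz gradient and satisfy Theorem 4.1(b).*

**Proof.** *Step 1: general position.* By compactness, admissibility is open for the $C^3$ norm on the sphere. So we may assume $\varphi(x)=|x|^2p(x/|x|)$ for a polynomial $p$. Let $J(x):\mathbb R^3\to\mathbb R^d$ be the map $\beta\mapsto\nabla^2\varphi(x)\beta$. If there are no critical pairs, Step 4 applies directly. Otherwise $d\ge12$. After adding to $p$ a small generic polynomial of degree at most three, we have:

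1. the critical pairs form a compact one-dimensional manifold $\Sigma$, possibly empty;
2. $J$ has rank two on $\Sigma$;
3. $\nabla^2\varphi_\alpha(x)\alpha\notin\operatorname{range}J(x)$ on $\Sigma$.

All three follow from the parametric transversality theorem, as follows.

Quadratic forms change $\nabla^2\varphi(x)$ arbitrarily. So $J\alpha=0$ is a system of $d$ independent equations on a manifold of dimension $d+1$, which gives 1. For orthonormal $\alpha,\beta$, the $u$-components of $J\alpha=J\beta=0$ are $2n$ independent equations on a manifold of dimension $n+5<2n$. This gives 2.

At a critical pair, $\alpha\ne\pm x$, because $\nabla^2\varphi(x)x=\nabla\varphi(x)\ne0$. Cubic forms in the coordinates of $x^\perp$, divided by the norm, leave $\nabla^2\varphi(x)$ unchanged. They change the component of $\nabla^2\varphi_\alpha(x)\alpha$ in $x^\perp$ arbitrarily. So $J\alpha=0$ and $\nabla^2\varphi_\alpha\,\alpha=J\beta$ contain $2d-1$ independent equations in $(x,\alpha,\beta)$, which ranges over a manifold of dimension $d+4$. This gives 3.

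*Step 2: a vector field.* Let $U$ be the open cone where the least singular value of $J$ is below a small number $e_0$. We decrease $e_0$ when needed. On $U$ this singular value is simple. The pairs $(x,\alpha)$, where $\alpha$ is a corresponding unit singular vector, form a double cover $\tilde U$ of $U$ that contains $\Sigma$. Locally $\alpha$ is a smooth function of $x$. On $\tilde U$ define
$$e=J\alpha,\qquad A=|x|\nabla^2\varphi_\alpha(x),\qquad V=\big(J(\alpha^\perp)\big)^\perp,$$
where $\alpha$ is held fixed in the Hessian. Let $Y$ be the orthogonal projection of $A\alpha$ on $V$. By property 3 we may assume $Y\ne0$. Let $\Pi$ be the orthogonal projection on $V\cap Y^\perp$, a space of codimension three. All these objects are homogeneous of degree zero. When $\alpha$ changes sign, so do $e$ and $A$, while $V$, $Y$ and $\Pi$ are unchanged.

Let $A_+$ be obtained by applying the function $\max\{t,0\}^5$ to the symmetric matrix $\Pi A\Pi$. This operation is semialgebraic. It is also $C^4$ by Fourier inversion, since after a smooth cutoff the function has Fourier transform $O(|\xi|^{-6})$. By admissibility, $A_+$ has rank at least three on $\Sigma$. As $\dim\Sigma=1$, Sard's theorem gives a constant vector $v_0$ such that $X_0=A_+v_0$ has no zero on $\Sigma$.

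A prime will denote the value at $(x,-\alpha)$. The vectors $X_0$ and $X_0'$ lie in the positive and negative spectral subspaces of $\Pi A\Pi$. So on $\Sigma$ we have $\langle AX_0,X_0\rangle>0$ and $\langle AX_0,X_0'\rangle=0$. For a small fixed $\vartheta>0$, the field $X=X_0+\vartheta Y\in V$ therefore satisfies
$$\langle AX,X\rangle>|\langle AX,X'\rangle|,\qquad\langle AX,\alpha\rangle=\vartheta|Y|^2>0\qquad\text{on }\Sigma.\tag{10}$$

*Step 3: the perturbation.* Put $a=\langle X,e\rangle$. Derivatives of the unit vector $\alpha$ lie in $\alpha^\perp$, and $X\perp J(\alpha^\perp)$. Hence on $\Sigma$ we have $\nabla a=AX$ and $\nabla a'=-AX'$. By (10), we may assume $\langle\nabla a,\alpha\rangle>0$ on $\tilde U$.

Take a semialgebraic $C^2$ function $\omega$ that equals $1$ near $0$ and vanishes on $[e_0^2/2,\infty)$. Define
$$\psi(x)=\omega(|e|^2)\,|x|\left(\frac{a|a|}{2\langle\nabla a,\alpha\rangle}+\frac{a'|a'|}{2\langle\nabla a',-\alpha\rangle}\right)$$
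on $U$, and $\psi=0$ elsewhere. The value does not depend on the sign of $\alpha$. The function $\psi$ is semialgebraic and homogeneous of degree two. Its gradient is directionally differentiable and Lipschitz, with some constant $L>0$.

We claim that for small $\delta>0$ there is $c>0$ with the following property. For all unit $x$ and $\beta$, the function $(\varphi+\delta\psi)_\beta$ has derivative at least $c$ at $x$ in some unit direction.

If $|J\beta|\ge2L\delta$, the direction $J\beta/|J\beta|$ gives at least $L\delta$. Otherwise $(x,\beta)$ is within $o(1)$ of $\Sigma$, uniformly as $\delta\to0$. Choose $(x,\alpha)\in\tilde U$ with $\alpha$ near $\beta$. Put $v=X$ if $a\ge0$, and $v=-X$ if $a<0$. Write $D_v$ for the one-sided directional derivative at $x$. Since $X\in V$,
$$D_v\varphi_\beta=\langle J\beta,v\rangle=\langle\beta,\alpha\rangle|a|\ge0.$$
Also $D_v|a|=\langle\nabla a,X\rangle$, and $D_v|a'|$ has absolute value at most $|\langle\nabla a',X\rangle|$. As $\omega=1$ here,
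$$\begin{aligned}D_v\psi_\beta&=\frac{\langle\nabla a,\beta\rangle}{\langle\nabla a,\alpha\rangle}D_v|a|-\frac{\langle\nabla a',\beta\rangle}{\langle\nabla a',\alpha\rangle}D_v|a'|+O(|e|)\\&\ge\langle AX,X\rangle-|\langle AX,X'\rangle|-o(1).\end{aligned}$$
By (10) and compactness, this has a positive lower bound. Since $X$ is bounded near $\Sigma$, the claim follows. Replace $\varphi$ by $\varphi+\delta\psi$, with $\delta$ so small that it remains in $\mathcal F$.

*Step 4: the origin.* Apply the claim to $-\beta$ and use homogeneity. For unit $\beta$, every proximal subgradient of $\varphi_\beta$ at a nonzero point has norm at least $c$. By Theorem 2.2(b), $\nabla_w\varphi$ maps $\mathbb R^d\setminus\{0\}$ onto an open subset of $\mathbb R^3\setminus\{0\}$. This image is also relatively closed, being a cone over a compact set. So it is all of $\mathbb R^3\setminus\{0\}$.

Choose $x$ with $\nabla_w\varphi(x)=-\beta$. Every proximal subgradient $\xi$ of $\varphi_\beta$ at $0$ satisfies $\langle\xi,x\rangle\le-1$. Thus the proximal subgradients of $\varphi_\beta$ at all points stay away from zero, and $0\notin\partial_M\varphi_\beta(0)$. □

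**Proof of Theorem 4.1.** Propositions 4.3 and 4.4 give a function $\varphi$ satisfying (a) and (b). As $\mathcal F$ is open, they also give a $C^1$ path $(\varphi^\theta)_{0\le\theta\le1}$ in $\mathcal F$ from $\varphi^0$ to $\varphi$.

Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\varphi^*(x)=\varphi^{\theta(\varepsilon\log|x|)}(x)$. Differentiating the parameter contributes $O(\varepsilon|x|)$ to the gradient. So for small $\varepsilon$, $\nabla_w\varphi^*$ vanishes only at $0$.

Let $b$ be a smooth function with compact support that equals $1$ near the closed unit ball. On that ball $\partial\varphi^*/\partial w_1\ge0$. Hence $\nabla_w(\varphi^*+\delta w_1b)$ has no zero for small $\delta>0$, and its norm has a positive lower bound.

The function $r_0=\varphi^*+\delta w_1b-\varphi$ is $C^1$ with compact support. Approximate it in $C^1$ by a polynomial times a semialgebraic $C^2$ cutoff. A close enough approximation $r$ satisfies (c). □

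## 5. M-stationary necessary conditions over general convex sets

We return to (1). For $\lambda=(\lambda^h,\lambda^G,\lambda^H)\in\mathbb R^{p+2l}$, put
$$\mathcal L_\lambda=\langle\lambda^h,h\rangle-\langle\lambda^G,G\rangle-\langle\lambda^H,H\rangle.$$

**Definition 5.1.** The *monotonicity defect* $\iota(\bar z)$ of (1) at a feasible point $\bar z$ is the least codimension of a subspace $Y\subseteq\mathbb R^{p+2l}$ such that
$$\lambda\in Y,\quad0\in\partial_\diamond\mathcal L_\lambda(\bar z)\quad\Longrightarrow\quad\langle\lambda^G,\lambda^H\rangle\le0.$$

The defect does not depend on $f$, $g$ or $T$, and it is at most $l$. If $h,G,H$ are differentiable at $\bar z$, it is the number of positive squares of the quadratic form $\langle\lambda^G,\lambda^H\rangle$ on the space $\{\lambda:\nabla\mathcal L_\lambda(\bar z)=0\}$.

**Theorem 5.2.** *Let $\bar z$ be a local minimizer of (1), where the data are locally Lipschitz and $T$ is maximal monotone. If $\iota(\bar z)\le2$, there are $\lambda^f\ge0$, $\lambda^g\ge0$ and $\lambda$, not all zero, such that*
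$$\begin{gathered}0\in\lambda^f\partial_lf(\bar z)+\sum_{i=1}^m\lambda_i^g\partial_lg_i(\bar z)+\partial_\diamond\mathcal L_\lambda(\bar z),\qquad\langle\lambda^g,g(\bar z)\rangle=0,\\-(\lambda^G,\lambda^H)\in N_l\big(\mathcal C;(G(\bar z),H(\bar z))\big).\end{gathered}\tag{11}$$

**Proof.** With $c$ as in (2), put $\bar\zeta=G(\bar z)-H(\bar z)$ and
$$\Phi(z,\zeta)=\big(h(z),\ c(\zeta)-(G(z),H(z))\big).$$
A point $z$ is feasible if $g(z)\le0$ and $\Phi(z,\zeta)=0$ for some $\zeta$.

By the Arzelà–Ascoli theorem, choose $t_k\downarrow0$ such that the rescalings of $f,g,h,G,H$ at $\bar z$ and of $c$ at $\bar\zeta$ converge. The limit $c_\infty$ again has the form (2). Its range is the limit of the rescalings of $\mathcal C$, because the parameter of a point $(a,b)$ is $a-b$. Let $\Theta$ be the maximum of $f_\infty$ and the functions $g_{i,\infty}$ with $g_i(\bar z)=0$. Note that
$$\langle\lambda,\Phi_\infty\rangle(z,\zeta)=(\mathcal L_\lambda)_\infty(z)+\langle(\lambda^G,\lambda^H),c_\infty(\zeta)\rangle.\tag{12}$$

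Suppose that (11) has no nonzero solution. Then the inclusion
$$0\in\lambda_0\partial_M\Theta+\partial_M\langle\lambda,\Phi_\infty\rangle,\qquad\lambda_0\ge0,\quad(\lambda_0,\lambda)\ne0,$$
holds at no point $(z,\zeta)$. Otherwise (12), the maximum rule and Lemmas 2.3 and 2.4(a) would produce a nonzero solution of (11).

By Theorem 2.2(a), the origin does not minimize $\Theta$ on $\{\Phi_\infty=0\}$. So there is $x^*=(z^*,\zeta^*)$ with $\Phi_\infty(x^*)=0$ and $\Theta(z^*)<0$. Taking $\lambda_0=0$ above, we see that $\Phi_\infty$ satisfies hypothesis (i) of Theorem 3.1 at $x^*$.

For hypothesis (ii), take $Y$ from Definition 5.1. Let $\lambda\in Y$ and $0\in\partial_C\langle\lambda,\Phi_\infty\rangle(x^*)$. By (12) and Lemma 2.3(a), $0\in\partial_\diamond\mathcal L_\lambda(\bar z)$, and so $\langle\lambda^G,\lambda^H\rangle\le0$. Lemmas 2.4 and 2.3(b) now give the second line of (11). Thus $\lambda$ solves (11) with $\lambda^f=0$ and $\lambda^g=0$, which forces $\lambda=0$.

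Choose a closed ball about $x^*$ on which $\Theta<0$. By Theorem 3.1, for large $k$ the rescaling $\Phi_k$ has a zero $(z_k,\zeta_k)$ in it. For large $k$, the points $\bar z+t_kz_k$ are feasible and have objective value below $f(\bar z)$. They converge to $\bar z$, a contradiction. □

The sum rule for $\partial_\diamond$ and the inclusion $N_l\subseteq N_M$ turn (11) into the componentwise M-stationary condition of [16]. If (11) has no nonzero solution with $\lambda^f=0$, we obtain the Karush–Kuhn–Tucker form. When the rescalings of $\mathcal C$ converge as $t\downarrow0$, Lemma 2.3(c) identifies $N_l$ with the Mordukhovich normal cone to the tangent cone, which appears in [7, (24)].

**Corollary 5.3.** *Let $z=(x,y)$, and let the equilibrium constraint be $0\in F(x,y)+T(y)$. Suppose that exactly $p_0$ components of $h$ depend on $y$. Then the conclusion of Theorem 5.2 holds at a local minimizer $\bar z$ in each of the following cases:*

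*(a) $F(x,\cdot)$ is monotone for $x$ near $\bar x$, and $p_0\le2$;*

*(b) $F$ is differentiable at $\bar z$, the symmetric part of $\nabla_yF(\bar z)$ has $\nu$ negative eigenvalues, and $p_0+\nu\le2$.*

**Proof.** In case (a), let $V=\mathbb R^l$. In case (b), let $V$ be a subspace of codimension $\nu$ on which $\nabla_yF(\bar z)$ is positive semidefinite. Let $Y$ consist of those $\lambda$ with $\lambda^H\in V$ and with $\lambda^h_j=0$ whenever $h_j$ depends on $y$. If $\lambda\in Y$ and $0\in\partial_\diamond\mathcal L_\lambda(\bar z)$, then
$$0\le\mathcal L_\lambda^\diamond\big(\bar z;(0,\lambda^H)\big)\le-\langle\lambda^G,\lambda^H\rangle.$$
Hence $\iota(\bar z)\le\operatorname{codim}Y\le2$. □

**Example 5.4.** Let $T(y)=\int_0^y(1+\cos(1/t))\,dt$. Suppose that the origin minimizes a smooth $f(x,y)$ subject to $x^3+T(y)=0$. Feasible points with $T'(y)=0$ accumulate at the origin, and the gradient $(3x^2,0)$ of the constraint tends to zero along them. So no linear error bound holds. The Fritz John rule with $N_M$ is satisfied by $\lambda^f=\lambda^G=0$, $\lambda^H=1$, whatever $f$ is. On the other hand, $T'(0)=1$, so the second line of (11) says $\lambda^G=\lambda^H$. Corollary 5.3 gives $\lambda^f>0$ and $\partial f/\partial x(0,0)=0$.

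We now show that the bound in Theorem 5.2 cannot be raised.

**Theorem 5.5.** *For each of (a) and (b) below, there is a problem (1) without the constraints $g$ and $h$, in which $f$ is linear, $G$ is a coordinate projection and $T=N_K$ for a compact semialgebraic convex set $K$. The origin is a local minimizer, $\iota(0)=3$, and the stated property holds.*

*(a) The map $H$ is semialgebraic, locally Lipschitz and differentiable everywhere. System (11) has no nonzero solution, even with $N_M$ in place of $N_l$.*

*(b) The map $H$ is affine, and (11) has no nonzero solution.*

**Proof.** Take $\varphi,r$ from Theorem 4.1, and write $y=(u,w)$. Put $R(s,y)=s^4r(y/s^2)$ for $s\ne0$, and $R(0,y)=0$. Then $R$ is $C^2$ off the origin. For $|s|\le1$, its second derivatives are bounded and $|\nabla R|=O(s^2)$. For $s\ne0$,
$$\nabla_w\varphi(y)+\nabla_wR(s,y)=s^2\nabla_w(\varphi+r)(y/s^2).$$
By Theorem 4.1(a) and (c), therefore,
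$$\nabla_w\varphi(y)+\nabla_wR(s,y)=0\quad\Longleftrightarrow\quad(s,y)=0.\tag{13}$$

We also use the following observation. Let $c$ be a local bi-Lipschitz parametrization of a closed set, and let $-\lambda$ be a Mordukhovich normal at $c(\xi)$. Then
$$0\in\partial_M\langle\lambda,c\rangle(\xi).\tag{14}$$
Indeed, a proximal normal $-\lambda_k$ at $c(\xi_k)$ makes $0$ a proximal subgradient of $\langle\lambda_k,c\rangle$ at $\xi_k$. The sum rule and a passage to the limit give (14).

(a) Choose $\kappa>0$ so that $\hat\varphi=\varphi+\frac\kappa2|y|^2$ is strongly convex, and let
$$K=\{(y,\eta):\hat\varphi(y)\le\eta\le1\}.$$
With variables $z=(s,a,y,\eta)$, where $a\in\mathbb R^n$, put
$$f=-s,\qquad G=(y,\eta),\qquad H=(-a+\nabla_uR,\ -\kappa w+\nabla_wR,\ 1).$$
The map $H$ has the stated regularity, and $\nabla_yR$ has derivative zero at the origin. Near $(G(0),H(0))$, the set $\mathcal C$ is parametrized by
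$$c(y,\tau)=\big((y,\hat\varphi(y)),\ (-\tau\nabla\hat\varphi(y),\tau)\big),\qquad(y,\tau)\text{ near }(0,1).\tag{15}$$
A feasible point near $0$ has $\tau=1$, and the $w$-component of the constraint is the equation in (13). So $(s,y)=0$, and then $a=0$ and $\eta=0$. The origin is an isolated feasible point, hence a local minimizer.

The first line of (11) is equivalent to
$$\lambda^f=0,\qquad\lambda^G=(0,\kappa\alpha,0),\qquad\lambda^H=(0,\alpha,\gamma)$$
for some $\alpha\in\mathbb R^3$ and $\gamma\in\mathbb R$. Here $\langle\lambda^G,\lambda^H\rangle=\kappa|\alpha|^2$, so $\iota(0)=3$. For such $\lambda$,
$$\langle\lambda,c(y,\tau)\rangle=\varphi_{-\alpha}(y)+\gamma\tau-(\tau-1)\langle\alpha,\nabla_w\hat\varphi(y)\rangle.$$
The last term is strictly differentiable at $(0,1)$, with derivative zero. So if $-\lambda$ is a Mordukhovich normal, (14) gives $\gamma=0$ and $0\in\partial_M\varphi_{-\alpha}(0)$. By Theorem 4.1(b), $\alpha=0$.

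(b) We move $s$ to the lower level. Put $y^+=(s,u,w)$. Choose $\kappa>0$ so that $\hat\varphi=\varphi+R+\frac\kappa2|y^+|^2$ is strongly convex on $\{|s|\le1\}$, and let
$$K=\{(y^+,\eta):|s|\le1,\ \hat\varphi(y^+)\le\eta\le1\}.$$
With variables $(a,y^+,\eta)$, where $a\in\mathbb R^{n+1}$, put
$$f=-s,\qquad G=(y^+,\eta),\qquad H=(-a,-\kappa w,1).$$
By (13), the origin is again an isolated feasible point. The first line of (11) now says
$$\lambda^G=(-\lambda^f,0,\kappa\alpha,0),\qquad\lambda^H=(0,0,\alpha,\gamma),$$
and $\iota(0)=3$ as before.

Since $|\nabla R|=O(s^2)$, the rescalings of the parametrization (15) converge, as $t\downarrow0$, to
$$c_\infty(y^+,\tau)=\big((y^+,0),\ (-(0,\nabla\varphi(y))-\kappa y^+,\ \tau)\big).$$
The rescalings of $\mathcal C$ converge to its range. By Lemma 2.3(c) and (14), the second line of (11) implies that $0$ is a Mordukhovich subgradient at the origin of
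$$\langle\lambda,c_\infty\rangle=-\lambda^fs+\varphi_{-\alpha}(y)+\gamma\tau.$$
Hence $\lambda^f=\gamma=0$, and $\alpha=0$ by Theorem 4.1(b). □

**Remark 5.6.** In both problems, $H$ is a gradient in the lower-level variables. The equilibrium constraint is thus the first-order condition for minimizing a parametrized function over $K$. In (b) that function is quadratic, with exactly three negative eigenvalues. So the bound in Corollary 5.3(b) is sharp within this class too.

## References

[1] A. A. Agrachev, A. V. Sarychev: Abnormal sub-Riemannian geodesics: Morse index and rigidity, Ann. Inst. H. Poincaré Anal. Non Linéaire 13 (1996) 635–690.

[2] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman: Affine approximation of Lipschitz functions and nonlinear quotients, Geom. Funct. Anal. 9 (1999) 1092–1127.

[3] A. Bressan: On the intersection of a Clarke cone with a Boltyanskii cone, SIAM J. Control Optim. 45 (2007) 2054–2064.

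[4] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

[5] D. Ferus, H. Karcher, H.-F. Münzner: Cliffordalgebren und neue isoparametrische Hyperflächen, Math. Z. 177 (1981) 479–502.

[6] H. Gfrerer: Linearized M-stationarity conditions for general optimization problems, arXiv:1807.08480.

[7] H. Gfrerer, J. J. Ye: New sharp necessary optimality conditions for mathematical programs with equilibrium constraints, arXiv:1906.09558.

[8] M. Gromov: Partial Differential Relations, Springer, Berlin (1986).

[9] H. Halkin: Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974) 229–236.

[10] A. D. Ioffe: A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints, Math. Program. 58 (1993) 137–145.

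[11] D. Klatte, B. Kummer: Nonsmooth Equations in Optimization, Kluwer, Dordrecht (2002).

[12] J. Ma, D. Sun: The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194.

[13] P. Michel, J.-P. Penot: A generalized derivative for calm and stable functions, Differ. Integral Equ. 5 (1992).

[14] J. Milnor: Morse Theory, Princeton University Press, Princeton (1963).

[15] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation I, II, Springer, Berlin (2006).

[16] N. Movahedian, S. Nobakhtian: Nondifferentiable multiplier rules for optimization problems with equilibrium constraints, J. Convex Anal. 16 (2009) 187–210.

[17] M. Radeschi: Clifford algebras and new singular Riemannian foliations in spheres, Geom. Funct. Anal. 24 (2014) 1660–1682.

[18] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[19] O. Saeki: Elimination of definite fold, Kyushu J. Math. 60 (2006) 363–382.

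[20] H. J. Sussmann: On the validity of the transversality condition for different concepts of tangent cone to a set, Proc. 45th IEEE Conference on Decision and Control (2006).

[21] J. S. Treiman: The linear nonconvex generalized gradient and Lagrange multipliers, SIAM J. Optim. 5 (1995) 670–680.

[22] J. S. Treiman: Lagrange multipliers for nonconvex generalized gradients with equality, inequality, and set constraints, SIAM J. Control Optim. 37 (1999) 1313–1329.

[23] J. J. Ye: Nondifferentiable multiplier rules for optimization and bilevel optimization problems, SIAM J. Optim. 15 (2004) 252–274.
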